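# Variance Reduction When the Data Almost Fits in Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often a finite-sum solver must read from slow storage when its cache holds all but a fraction $\delta$ of the $n$ components. For smooth, strongly convex, ill-conditioned problems with condition number $\kappa$, accelerated variance reduction gives $O(\delta\sqrt{n\kappa}\log(1/\epsilon))$ cache misses. We show that the optimal number is $\Theta(\delta^{3/2}\sqrt{n\kappa}\log(1/\epsilon))$. This holds for every cache size, provided that $\kappa\gtrsim n/\delta$ and $\epsilon\le1/\kappa$. Our algorithm treats the whole cache as a random batch, and it uses the optimal number of gradient evaluations at the same time. The lower bound covers randomized algorithms with arbitrary eviction rules and any dimension-independent amount of free computation on cached data. It rests on a chain of weighted hypercubes. As a consequence, we also find the optimal number of rounds for every batch size when a loaded batch can be reused.

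## 1 Introduction

This paper concerns the composite problem

$$
w^*=\arg\min_{w\in\mathbb R^d}\Big\{F(w)=\frac1n\sum_{i=1}^n f_i(w)+g(w)\Big\}. \tag{1}
$$

Each $f_i$ is convex and $L$-smooth. The regularizer $g$ is proper, closed and $\mu$-strongly convex, and its proximal map is available. If the strong convexity lies in the $f_i$, it can be moved into $g$. We write $\kappa=L/\mu$. For $\kappa\gtrsim n$, the optimal number of gradient evaluations per digit of accuracy has order $\sqrt{n\kappa}$ [1, 19].

Liu and Hsieh [14] observed that this count is a poor proxy for time, because the price of a gradient depends on how its sample is fetched. They tuned the batch size of SAGA to the gap between sequential and random access. They also expected I/O to matter more once the data exceeds memory. Their cost model has prices but no capacity, so it gives no credit for samples that are already in fast memory.

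We ask what that capacity is worth. Suppose the cache holds $M=n-k$ components, and let $\delta=k/n$. A fresh uniform sample is absent with probability $\delta$, and a full gradient needs $k$ loads. An optimal variance reduction method therefore incurs about $\delta\sqrt{n\kappa}$ misses per digit. Pinning most of the data in the cache and treating it as part of the regularizer gives the same order.

This order is not optimal. Our contributions are the following.

- We give an algorithm with $O(k+\delta^{3/2}\sqrt{n\kappa})$ misses and $O(n+\sqrt{n\kappa})$ gradient evaluations per digit. The saving in misses reaches a factor $\sqrt n$ when $k=1$.
- We prove a matching lower bound for $\kappa\gtrsim n/\delta$, with no span assumption.
- We show that evicting widely is necessary. A method that pins a prescribed set of $n-2k$ components needs $\Omega(\delta\sqrt{n\kappa})$ misses per digit.
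- In the same regime, if each round gives free access to a batch of size $b<n$, the optimal number of rounds per digit is $\Theta(\sqrt{(n-b)\kappa}/b)$.

**Related Work.** Counting transfers between two levels of memory goes back to Hong and Kung [9]. Out-of-core solvers for linear classifiers load a block of samples and optimize over it [20], sometimes retaining informative samples [4]. We know of no earlier minimax bound on the misses needed for (1) as a function of the cache size.

The closest upper bound is due to Jin, Karmarkar, Sidford and Wang [10]. In their model a sample can be reused once it has been read. For $\alpha\ge\mu$, they use $\tilde O(L/\alpha)$ samples and $\tilde O(\sqrt{\alpha/\mu})$ full gradients. With $\Theta(n)$ retained samples and $k$ loads per full gradient, this again gives $\tilde O(\delta\sqrt{n\kappa})$ misses.

The closest lower bounds are those of Woodworth and Srebro [19] for oracle calls and of Arjevani and Shamir [2] for communication rounds. The randomized construction in [19] splits into independent pairs of components. A cache of size two can solve these pairs one after another, so our question needs a different instance. We borrow from [19] the use of random rotations and of functions that ignore small inner products.

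The ingredients of our algorithm also have precedents. Minimizing a subsampled objective with a linear correction is the idea of DANE [18], and related implicit steps appear in SDNA [16] and Point-SAGA [5]. The finite-population variance factor appears in mS2GD [12]. Our outer loop is an accelerated proximal point method [7, 8, 13]. From RECAPP [3] we take both the debiasing of proximal points and the use of Bregman slack to pay for warm starts. RECAPP requires accuracy in function value, whereas our version needs only distances.

## 2 Framework: Variance Reduction with a Rotating Cache

**Cost model.** Fix $1\le k\le n-1$. The cache holds $M=n-k$ components, and the algorithm chooses its initial contents. A *query* returns $f_i(w)$ and $\nabla f_i(w)$ for a cached $i$ and any $w$. A *miss* replaces one cached component by another. The function $g$ is known, and working storage is unrestricted.

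**Subproblems and solvers.** For $I\subseteq[n]$, a *subproblem of modulus $\nu$* is

$$P=\frac1{|I|}\sum_{i\in I}f_i+h,$$

where $h$ is $\nu$-strongly convex and equals $g$ plus an affine function plus a nonnegative multiple of $\|\cdot\|^2$. As in SAGA [6], a *state* $z=(w,\alpha)$ consists of a point and a table $\alpha=(\alpha_i)_{i\in I}$ of stored gradients. If $x$ minimizes $P$, we measure the state by

$$
\mathcal L(z)=\nu\|w-x\|^2+H(\alpha,x),\qquad H(\alpha,x)=\frac1{L|I|}\sum_{i\in I}\|\alpha_i-\nabla f_i(x)\|^2. \tag{2}
$$

An *$(I,\nu)$-solver* is a randomized procedure that, for every such $P$ and every state $z$, returns $z^+$ with $\mathbb E\mathcal L(z^+)\le\frac12\mathcal L(z)$.

Let $\bar\alpha$ be the mean of the table and $\bar\alpha_{\mathcal B}$ its mean over a set $\mathcal B$.

> **Algorithm 1: One cache rotation**
>
> **Input:** a subproblem on $[n]$ of modulus $\lambda$, and a state $(w,\alpha)$.
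>
> 1. Draw a uniformly random $M$-subset $\mathcal B\subseteq[n]$ and load it. This takes at most $k$ misses.
> 2. Form $P_{\mathcal B}(x)=\frac1M\sum_{i\in\mathcal B}f_i(x)+\langle\bar\alpha-\bar\alpha_{\mathcal B},x\rangle+h(x)$.
> 3. Starting from $(w,(\alpha_i)_{i\in\mathcal B})$, apply a $(\mathcal B,\lambda)$-solver to $P_{\mathcal B}$ nine times.
> 4. Return the resulting state, with the table entries outside $\mathcal B$ unchanged.

Two comparisons help to place this step.

- The gradient of the smooth part of $P_{\mathcal B}$ is the batch estimator of Liu and Hsieh. They take one step with it. We approximately minimize the function behind it, since further steps cause no misses.
- Pinning also optimizes over the cached data. There the absent components are predictable, and they may carry all the relevant curvature. A random absent set carries only a fraction $\delta$ of the table error in expectation.

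The next procedure lowers the modulus that a solver can handle. Put $W_t=t(t+1)/2$.

> **Algorithm 2: Acceleration from modulus $\lambda$ to modulus $\nu\le\lambda$**
>
> **Input:** a subproblem $P$ on $I$ of modulus $\nu$, a state $(w,\alpha)$, and an $(I,\lambda)$-solver.
>
> Set $\hat x_0=v_0=w$, $\alpha^0=\alpha$ and $N=\lceil7\sqrt{\lambda/\nu}\rceil$. For $t=1,\dots,N$:
>
> 1. Set $y_t=(W_{t-1}\hat x_{t-1}+t\,v_{t-1})/W_t$.
> 2. Draw an independent integer $T\ge1$ with $\Pr(T\ge j)=2^{1-j}$.
> 3. Starting from $(y_t,\alpha^{t-1})$, apply the solver $10T$ times to $P+\frac\lambda2\|\cdot-y_t\|^2$. Let $w_j$ be the point after $10j$ calls, and let $\alpha^t$ be the table after ten calls.
> 4. Set $\hat x_t=w_1+\sum_{j=2}^T2^{j-1}(w_j-w_{j-1})$.
> 5. Set $v_t=v_{t-1}-\frac t4(y_t-\hat x_t)$.
>
> Return $(\hat x_N,\alpha^N)$.

Step 4 is the randomized telescoping estimator of Rhee and Glynn [17].

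## 3 Theoretical Analysis and Lower Bounds

Section 3.1 bounds the cost of the algorithm, and Section 3.2 shows that it is optimal. Sections 3.3 and 3.4 treat pinning and batch size. The proofs are in the appendix. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

### 3.1 Convergence rate analysis

The innermost solver is ordinary SAGA. The first lemma is its standard guarantee, restated for (2).

**Lemma 1.** *Let $m=|I|$ and $\nu\ge L/m$. Then $6m$ proximal SAGA steps with step size $1/(3m\nu)$ form an $(I,\nu)$-solver.*

A cache rotation works at a modulus that is smaller by a factor of order $\delta$.

**Lemma 2.** *If $k\le n/2$ and $\lambda\ge64kL/n^2$, then three runs of Algorithm 1 form an $([n],\lambda)$-solver.*

**Lemma 3.** *Algorithm 2 is an $(I,\nu)$-solver. It makes $O(\sqrt{\lambda/\nu})$ calls to the given solver in expectation.*

We use Lemma 3 twice. Inside the cache it accelerates SAGA, which saves gradients. Outside the cache it accelerates Algorithm 1, which saves misses.

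**Theorem 4.** *For every $1\le k\le n-1$ and $0<\epsilon\le1/2$, there is an algorithm that returns $\hat w$ with $\mathbb E\|\hat w-w^*\|^2\le\epsilon\|w^0-w^*\|^2$. In expectation it uses*

$$
O\Big(\Big(k+\frac{k^{3/2}\sqrt\kappa}{n}\Big)\log\frac{1+\kappa}\epsilon\Big)\ \text{misses}
\quad\text{and}\quad
O\Big((n+\sqrt{n\kappa})\log\frac{1+\kappa}\epsilon\Big)\ \text{queries}.
$$

For linear models, every table entry is a multiple of its feature vector. The algorithm then needs only $O(n)$ scalars and $O(1)$ vectors beyond the cached data, because uncached entries enter only through $\bar\alpha$.

### 3.2 A lower bound for every cache size

Call an algorithm *$\epsilon$-accurate* if, on every instance, its output satisfies $\|\hat w-w^*\|^2\le\epsilon\|w^0-w^*\|^2$ with probability at least $1/2$. We require its expected number of queries to be at most some finite $Q$. This number may depend arbitrarily on $n,k,\kappa,\epsilon$, but not on the dimension or the instance. Some limit is needed, since otherwise the algorithm could tabulate each component in its working storage.

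Assume

$$\kappa\ge28^4\,n^2/k,\qquad 0<\epsilon\le10^{-5}. \tag{3}$$

Normalize $L=1$ and $w^0=0$, and put

$$
r=\Big\lceil\frac nk\Big\rceil,\qquad \theta=\frac{28n}{\sqrt{k\kappa}}\le\frac1{28},\qquad J=\Big\lfloor\frac{\ln(1/\epsilon)}{8\theta}\Big\rfloor\ge40 .
$$

With constant probability, finding all members of a hidden random set of $r$ components takes $\Omega(k)$ misses. We therefore want an obstacle that can be passed only by using all $r$ of them. In Nesterov's chain [15], this would be a path with $r$ edges. The product of its mass and its electrical resistance has order $r^2$, and the solution decays too quickly across it. A hypercube also forces the use of all $r$ edge directions. With suitable weights, the product has order only $r$.

**The graph.** Let $R_1,\dots,R_{2J}$ be $r$-subsets of $[n]$. The vertices of *cube $j$* are the subsets of $R_j$, and the edge between $S$ and $S\cup\{i\}$ has *label* $i$. Identify the vertex $R_j$ of cube $j$ with the vertex $\emptyset$ of cube $j+1$. Let $V$ be the resulting vertex set, and let $o$ be the vertex $\emptyset$ of cube 1.

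A vertex $v$ of size $\ell$ in cube $j$ has *level* $(j-1)r+\ell$ and mass

$$
\pi_v=\frac{\omega_\ell}{\binom r\ell},\qquad \omega_\ell=\frac1{\sqrt{1+\min(\ell,r-\ell)}}.
$$

The masses agree at identified vertices because $\omega_0=\omega_r=1$. Define symmetric matrices $A_i$ on $\mathbb R^V$ by

$$
y^\top A_iy=\frac18\sum_{uv\text{ of label }i}\min(\pi_u,\pi_v)\Big(\frac{y_u}{\sqrt{\pi_u}}-\frac{y_v}{\sqrt{\pi_v}}\Big)^2 .
$$

Let $y^\circ$ minimize

$$
\frac1{2n}\sum_iy^\top A_iy+\frac\mu2\|y\|^2-a\,y_o, \tag{4}
$$

where $a>0$ is chosen so that $\|y^\circ\|=1$. The value of $a$ does not depend on the sets $R_j$, because they affect only the labels.

**Lemma 5.** *We have $0\preceq A_i\preceq\frac12\mathrm{Id}$ for all $i$. The restriction of $y^\circ$ to levels above $Jr$ has norm at least $\tau:=\epsilon^{1/4}/2$.*

We now choose the labels at random and hide the coordinates by a random rotation.

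**Lemma 6.** *Assume (3). For every finite $Q'$, there are a dimension $d$ and a distribution on instances of (1) with the following property. Any algorithm that makes at most $Q'$ queries and at most $kJ/12$ misses achieves $\|\hat w-w^*\|^2\le\epsilon\|w^*\|^2$ with probability at most $3/16$.*

**Theorem 7.** *Assume (3). For every $\epsilon$-accurate randomized algorithm, there is an instance on which its expected number of misses is*

$$\Omega\Big(\frac{k^{3/2}\sqrt\kappa}{n}\log\frac1\epsilon\Big).$$

**Corollary 1 (Optimal number of misses).** *If $\kappa\ge28^4n/\delta$ and $\epsilon\le1/\kappa$, the minimax expected number of misses is*

$$\Theta\big(\delta^{3/2}\sqrt{n\kappa}\,\log(1/\epsilon)\big).$$

*One algorithm attains this together with the optimal number of queries, $\Theta(\sqrt{n\kappa}\log(1/\epsilon))$.*

For $\delta\le1/2$, all transfers can be sequential. A rotation scans the $k$ uncached records once and exchanges the required ones in place. Let $T_{\rm seq}$ be the time to scan $n$ records, as in [14], and assume that sequential writes cost about as much as sequential reads. In the regime of Corollary 1, the optimal transfer time is then $\Theta(T_{\rm seq}\,\delta^{3/2}\sqrt{\kappa/n}\log(1/\epsilon))$, however expensive a seek in slow storage may be.

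### 3.3 Comparing rotation with pinning

The gain depends on the size of the pool from which evictions are drawn.

**Corollary 2 (Cost of pinning).** *Suppose an $\epsilon$-accurate algorithm always keeps a prescribed set of $n-p$ components in the cache, where $k<p\le n$. If $\kappa\ge28^4np/k$ and $\epsilon\le10^{-5}$, its worst-case expected number of misses is*

$$\Omega\big(\sqrt{n/p}\;\delta^{3/2}\sqrt{n\kappa}\,\log(1/\epsilon)\big).$$

For $p=2k$ this is $\Omega(\delta\sqrt{n\kappa}\log(1/\epsilon))$. To attain the optimal rate, a constant fraction of the data must be eligible for eviction, even if only one component fails to fit.

### 3.4 Extension: reusable batches

Suppose that in each *round* the algorithm selects $b$ components and may query them repeatedly, as when a batch is shipped to an accelerator.

**Corollary 3 (Optimal number of rounds).** *Let $1\le b<n$, $\kappa\ge28^4n^2/(n-b)$ and $\epsilon\le1/\kappa$. The minimax expected number of rounds is*

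$$\Theta\Big(\frac{\sqrt{(n-b)\kappa}}{b}\log\frac1\epsilon\Big).$$

The speedup is thus linear in $b$ up to $b=n/2$, and it becomes superlinear as $b$ approaches $n$.

## 4 Conclusions and Discussions

For ill-conditioned finite sums, the optimal traffic to slow storage scales as the $3/2$ power of the fraction of data that does not fit. Random eviction attains this rate while increasing the number of gradients by at most a constant factor.

The result has three limits. For $\kappa$ below a constant multiple of $n/\delta$, Theorem 4 still holds, but we do not claim that it is tight. The hard instance has components of high rank and dimension exponential in $1/\delta$, so better rates may be possible for linear models or in moderate dimension. Finally, the constants are not optimized, and we report no experiments.

## A Appendix

For a subproblem on $I$, write

$$f_I=\frac1{|I|}\sum_{i\in I}f_i,\qquad D_I(y,x)=\frac1{L|I|}\sum_{i\in I}\|\nabla f_i(y)-\nabla f_i(x)\|^2 .$$

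We use two standard consequences of convexity and smoothness [15, Theorem 2.1.5]. For $P$ of modulus $\nu$ and $p\in\partial P(x)$,

$$\langle\nabla f_I(y)-\nabla f_I(x),y-x\rangle\ge D_I(y,x), \tag{A1}$$

$$P(y)\ge P(x)+\langle p,y-x\rangle+\tfrac\nu2\|y-x\|^2+\tfrac12D_I(y,x). \tag{A2}$$

### A.1 Proof of Lemma 1

A step draws $i$ uniformly from $I$ and sets

$$G=\nabla f_i(w)-\alpha_i+\bar\alpha,\qquad w^+=\operatorname{prox}_{\gamma h}(w-\gamma G),\qquad \alpha_i^+=\nabla f_i(w).$$

Let $x$ minimize $P$, and abbreviate $H=H(\alpha,x)$ and $D=D_I(w,x)$. Then

$$\mathbb EG=\nabla f_I(w),\qquad \mathbb E\|G-\nabla f_I(x)\|^2\le2L(D+H),\qquad \mathbb EH^+=H+\frac{D-H}m .$$

The proximal map is $(1+\gamma\nu)^{-1}$-Lipschitz and sends $x-\gamma\nabla f_I(x)$ to $x$. Using (A1) and $\gamma L\le1/3$, we get

$$(1+2\gamma\nu)\,\mathbb E\|w^+-x\|^2\le\|w-x\|^2-\tfrac43\gamma D+\tfrac23\gamma H .$$

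Put $\Psi=(1+\frac2{3m})\nu\|w-x\|^2+\frac49H$. Since $\gamma\nu=1/(3m)$,

$$\mathbb E\Psi^+\le\nu\|w-x\|^2+\tfrac49\big(1-\tfrac1{2m}\big)H\le\big(1-\tfrac2{5m}\big)\Psi .$$

Also $\frac49\mathcal L\le\Psi\le\frac53\mathcal L$. Hence $6m$ steps multiply $\mathcal L$ by at most $\frac{15}4e^{-12/5}<\frac12$ in expectation. ∎

### A.2 Proof of Lemma 2

Let $x$ and $x_{\mathcal B}$ minimize $P$ and $P_{\mathcal B}$. Put $\beta_i=\alpha_i-\nabla f_i(x)$, $e=\bar\beta_{\mathcal B}-\bar\beta$ and $H=H(\alpha,x)$.

The optimality conditions give $s\in\partial h(x)$ and $s_{\mathcal B}\in\partial h(x_{\mathcal B})$ with

$$\nabla f_{\mathcal B}(x_{\mathcal B})-\nabla f_{\mathcal B}(x)+s_{\mathcal B}-s=e .$$

Take the inner product with $x_{\mathcal B}-x$. By (A1) and strong convexity,

$$E:=\lambda\|x_{\mathcal B}-x\|^2+D_{\mathcal B}(x_{\mathcal B},x)\le\|e\|\,\|x_{\mathcal B}-x\|\le\|e\|\sqrt{E/\lambda}.$$

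Thus $E\le\|e\|^2/\lambda$. The variance formula for sampling without replacement gives

$$\mathbb E\|e\|^2=\frac{k}{M(n-1)}\cdot\frac1n\sum_i\|\beta_i-\bar\beta\|^2\le\frac{4kL}{n^2}H .$$

Therefore $\mathbb EE\le H/16$.

Give states the norm $|(w,\alpha)|^2=\lambda\|w\|^2+\frac1{nL}\sum_i\|\alpha_i\|^2$. Then $\mathcal L(z)=|z-z^*|^2$, where $z^*=(x,(\nabla f_i(x))_i)$. Let $z_{\mathcal B}$ be the state with point $x_{\mathcal B}$, entries $\nabla f_i(x_{\mathcal B})$ on $\mathcal B$, and entries $\alpha_i$ elsewhere. Each index lies outside $\mathcal B$ with probability $\delta\le1/2$, so

$$\mathbb E|z_{\mathcal B}-z^*|^2\le\mathbb EE+\delta H\le\tfrac9{16}\mathcal L(z).$$

The input $z$, the output $z^+$ and $z_{\mathcal B}$ have the same entries outside $\mathcal B$. For any state $\tilde z$ with these entries, the potential (2) of $P_{\mathcal B}$ lies between $|\tilde z-z_{\mathcal B}|^2$ and $2|\tilde z-z_{\mathcal B}|^2$. The nine solver calls therefore give

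$$\mathbb E|z^+-z_{\mathcal B}|^2\le2^{-8}\,\mathbb E|z-z_{\mathcal B}|^2 .$$

By Minkowski's inequality,

$$\sqrt{\mathbb E\mathcal L(z^+)}\le\Big(\frac34+\frac1{16}\cdot\frac74\Big)\sqrt{\mathcal L(z)}\le\frac78\sqrt{\mathcal L(z)} .$$

Three runs suffice because $(7/8)^6<1/2$. ∎

### A.3 Proof of Lemma 3

Since $\mathbb ET=2$, the expected number of calls is $20N$.

Let $x$ minimize $P$, and let $x_t$ be the exact minimizer of $P+\frac\lambda2\|\cdot-y_t\|^2$. Write $\mathbb E_t$ for expectation given the first $t-1$ iterations. Define

$$
\begin{aligned}
p_t&=\lambda(y_t-x_t)\in\partial P(x_t), & s_t&=\lambda\|y_t-x_t\|^2,\\
\Delta_t&=P(x_t)-P(x), & e_t&=\lambda\|\hat x_t-x_t\|^2+H(\alpha^t,x_t),
\end{aligned}
$$

and $D_t=D_I(x_{t-1},x_t)$. Terms multiplied by $W_0=0$ are read as zero.

*The estimator.* Let $B=s_t+H(\alpha^{t-1},x_t)$ and $q=2^{-10}$. Extend $(w_j)$ to an infinite sequence independent of $T$. The solver guarantee gives

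$$\lambda\,\mathbb E_t\|w_j-x_t\|^2\le q^jB,\qquad \mathbb E_tH(\alpha^t,x_t)\le qB.$$

For $j\ge2$, the term $\mathbf 1_{\{T\ge j\}}2^{j-1}(w_j-w_{j-1})$ has mean $\mathbb E_t(w_j-w_{j-1})$. Its $L^2$ norm is at most $2(2q)^{(j-1)/2}\sqrt{B/\lambda}$. These norms sum to at most $3\sqrt{qB/\lambda}$. The series therefore converges in $L^2$, its means telescope, and

$$\mathbb E_t\hat x_t=x_t,\qquad \mathbb E_te_t\le17qB\le\tfrac1{15}\big(s_t+H(\alpha^{t-1},x_t)\big). \tag{A3}$$

*The potential.* Apply (A2) at $x_t$ to the points $x_{t-1}$ and $x$, with weights $W_{t-1}$ and $t$:

$$W_t\Delta_t-W_{t-1}\Delta_{t-1}\le\langle p_t,\,W_tx_t-W_{t-1}x_{t-1}-tx\rangle-\tfrac12W_{t-1}D_t .$$

The second argument of the inner product equals

$$W_t(x_t-y_t)+W_{t-1}(\hat x_{t-1}-x_{t-1})+t(v_{t-1}-x).$$

Young's inequality gives $\langle p_t,\hat x_{t-1}-x_{t-1}\rangle\le(s_t+e_{t-1})/2$. Hence

$$W_t\Delta_t-W_{t-1}\Delta_{t-1}\le-\tfrac12W_ts_t+\tfrac12W_{t-1}(e_{t-1}-D_t)+t\langle p_t,v_{t-1}-x\rangle .$$

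By unbiasedness and $t^2\le2W_t$,

$$2\lambda\,\mathbb E_t\|v_t-x\|^2\le2\lambda\|v_{t-1}-x\|^2-t\langle p_t,v_{t-1}-x\rangle+\tfrac14W_t(s_t+\mathbb E_te_t).$$

Set $\Phi_t=W_t(\Delta_t+e_t)+2\lambda\|v_t-x\|^2$. Adding the last two inequalities and using (A3) gives

$$\mathbb E_t\Phi_t-\Phi_{t-1}\le-\tfrac16W_ts_t-\tfrac12W_{t-1}(e_{t-1}+D_t)+\tfrac1{12}W_tH(\alpha^{t-1},x_t). \tag{A4}$$

For $t\ge2$ we have $W_t\le3W_{t-1}$ and $H(\alpha^{t-1},x_t)\le2(e_{t-1}+D_t)$. The right side of (A4) is then nonpositive.

For $t=1$ we have $y_1=w$, so $\Delta_1\le\frac\lambda2\|w-x\|^2$. By (A2), $H(\alpha,x_1)\le2H(\alpha,x)+4\Delta_1$. Thus

$$\mathbb E\Phi_N\le\mathbb E\Phi_1\le\tfrac{13}6\lambda\|w-x\|^2+\tfrac16H(\alpha,x)\le3\frac\lambda\nu\,\mathcal L(w,\alpha).$$

Finally, (A2) and $\nu\le\lambda$ give

$$\mathcal L(\hat x_N,\alpha^N)\le2e_N+2\big(\nu\|x_N-x\|^2+D_I(x_N,x)\big)\le2e_N+4\Delta_N\le\frac{8\Phi_N}{N^2}.$$

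The expectation of the right side is at most $\frac{24}{49}\mathcal L(w,\alpha)$. ∎

### A.4 Proof of Theorem 4

All indices and numbers of calls are chosen by coins that do not depend on the oracle answers. Expected costs therefore multiply when we nest the procedures.

Apply Lemma 1 at modulus $\max(\nu,L/|I|)$, followed by Lemma 3. For every $I$ and $\nu>0$, this yields an $(I,\nu)$-solver that queries only components in $I$. Its expected number of queries is

$$O\big(n+\sqrt{nL/\nu}\big). \tag{A5}$$

If $k>n/2$, use this solver with $I=[n]$ and $\nu=\mu$. Each query needs at most one miss, and $n+\sqrt{n\kappa}=O(k+k^{3/2}\sqrt\kappa/n)$.

If $k\le n/2$, put $\lambda=\max(\mu,64kL/n^2)$ and use the solver above inside Algorithm 1. Lemmas 2 and 3 give an $([n],\mu)$-solver whose expected number of rotations is

$$O\big(\sqrt{\lambda/\mu}\big)=O\big(1+\sqrt{k\kappa}/n\big). \tag{A6}$$

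Each rotation costs at most $k$ misses. By (A5), the expected number of queries is

$$O\big(\sqrt{\lambda/\mu}\,(n+\sqrt{nL/\lambda})\big)=O(n+\sqrt{n\kappa}).$$

In both cases, initialize $\alpha_i=\nabla f_i(w^0)$ using $n$ queries and $k$ misses. Then $\mathcal L\le(\mu+L)\|w^0-w^*\|^2$. It remains to call the $([n],\mu)$-solver $\lceil\log_2((1+\kappa)/\epsilon)\rceil$ times. ∎

### A.5 Proof of Lemma 5

An edge $uv$ contributes at most $(y_u^2+y_v^2)/4$ to $y^\top A_iy$. Each vertex meets at most two edges of label $i$. Hence $0\preceq A_i\preceq\frac12\mathrm{Id}$.

*Mass and resistance of one cube.* There are $\binom r\ell(r-\ell)=\binom r{\ell+1}(\ell+1)$ edges between sizes $\ell$ and $\ell+1$. The sum of their weights $\min(\pi_u,\pi_v)/8$ is

$$C_\ell=\tfrac18\min\{\omega_\ell(r-\ell),\ \omega_{\ell+1}(\ell+1)\}.$$

Put $s=\min(\ell+1,r-\ell)\ge1$. Both $\omega_\ell^{-2}$ and $\omega_{\ell+1}^{-2}$ are at most $s+1\le2s$, so $C_\ell\ge\sqrt s/(8\sqrt2)$. Using $\sum_{j=1}^rj^{-1/2}\le2\sqrt r$, we obtain

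$$\rho:=\sum_{\ell=0}^{r-1}\frac1{C_\ell}\le46\sqrt r,\qquad 1\le\Lambda:=\sum_{\ell=1}^r\omega_\ell\le4\sqrt r .$$

Let $\sigma=n\mu=n/\kappa$. Since $r\le2n/k$,

$$\sigma\Lambda\rho\le\frac{368\,n^2}{k\kappa}\le\frac{\theta^2}2. \tag{A7}$$

*Decay of the minimizer.* The objective (4) is invariant under permuting the directions of any one cube, and its minimizer is unique. So $y^\circ_v=\sqrt{\pi_v}\,\xi_t$, where $\xi_t$ depends only on the level $t$ of $v$.

Extend $\omega$ and $C$ with period $r$. Write the stationarity equations in the variables $y_v/\sqrt{\pi_v}$ and sum them over all levels above $t$. This gives

$$C_t(\xi_t-\xi_{t+1})=\varphi_t:=\sigma\sum_{t<s\le2Jr}\omega_s\xi_s\qquad(0\le t<2Jr).$$

By backward induction, all $\xi_t$ have the sign of $\xi_{2Jr}$. Summing all the equations gives $\sigma\sum_t\omega_t\xi_t=na>0$. Hence $\xi_t$ is positive and decreasing, and $\varphi_t$ decreases to $\varphi_{2Jr}=0$.

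Put $X_j=\xi_{jr}$. Monotonicity gives, for $0\le j<2J$,

$$\rho\varphi_{(j+1)r}\le X_j-X_{j+1}\le\rho\varphi_{jr},\qquad \varphi_{jr}\le\varphi_{(j+1)r}+\sigma\Lambda X_j .$$

By (A7), the ratios $Y_j=\rho\varphi_{jr}/X_j$ satisfy

$$Y_{2J}=0,\qquad Y_j\le\frac{\theta^2}2+\frac{Y_{j+1}}{1+Y_{j+1}} .$$

For $\theta\le1$ we have $\theta^2/2+\theta/(1+\theta)\le\theta$. Induction gives $Y_j\le\theta$, and therefore $X_{j+1}\ge(1-\theta)X_j$.

*The tail.* Let $\Sigma=\Lambda\sum_{j=0}^{J-1}X_j^2$. Then

$$1=\sum_t\omega_t\xi_t^2\le X_0^2+\Lambda\sum_{j=0}^{2J-1}X_j^2\le3\Sigma .$$

The squared norm of $y^\circ$ above level $Jr$ is at least

$$\Lambda\sum_{j=J+1}^{2J}X_j^2\ge(1-\theta)^{2J+2}\,\Sigma\ge\tfrac14e^{-4\theta J}\ge\tfrac14\sqrt\epsilon .$$

Here we used $1-\theta\ge e^{-2\theta}$ and $(1-\theta)^2\ge3/4$. ∎

### A.6 Proof of Lemma 6

*The instance.* Draw $R_1,\dots,R_{2J}$ independently and uniformly. Let $U$ be a $d\times|V|$ matrix with orthonormal columns $u_v$. The column $u_o$ is the first coordinate vector, and the other columns are uniformly random. Choose $\zeta>0$, and then $d>|V|$, so that

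$$\sqrt\zeta+\sqrt{2\kappa|V|\zeta}\le\frac\tau2,\qquad \frac{4|V|(Q'+1)}{\zeta\,(d-|V|)}\le\frac1{16}. \tag{A8}$$

A *block of label $i$* is a connected component of the edges of label $i$. The matrix $\tilde A_i=A_i(\mathrm{Id}-A_i)^{-1}$ is block diagonal with respect to these blocks and vanishes elsewhere. By Lemma 5, $0\preceq\tilde A_i\preceq\mathrm{Id}$. Let $q_\beta(z)$ be the contribution of block $\beta$ to $\frac12z^\top U\tilde A_iU^\top z$. Define

$$
f_i(w)=\min_{\|z\|\le2}\Big\{\frac12\|w-z\|^2+\sum_{\beta\text{ of label }i}\big(q_\beta(z)-\zeta\big)_+\Big\},\qquad g(w)=\frac\mu2\|w\|^2-a\langle u_o,w\rangle . \tag{A9}
$$

Each $f_i$ is the Moreau envelope of a proper closed convex function. It is therefore convex and 1-smooth, with gradient $w-z$ at the minimizing $z$ [11]. The function $g$ is not random.

Without the constraint and with $\zeta=0$, the minimum in (A9) equals $\frac12w^\top UA_iU^\top w$. It is attained at $z=(\mathrm{Id}-UA_iU^\top)w$, whose norm is at most $\|w\|$. Let $F_0$ be the objective (1) formed from these quadratics. Its minimizer is the unit vector $w^\circ=Uy^\circ$. We have $F\ge F_0-|V|\zeta$ everywhere, and $F(w^\circ)\le F_0(w^\circ)$. Thus $F_0(w^*)\le F_0(w^\circ)+|V|\zeta$, and strong convexity gives

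$$\|w^*-w^\circ\|\le\sqrt{2\kappa|V|\zeta},\qquad \|w^*\|\le2. \tag{A10}$$

*A simulated run.* Fix the algorithm's coins and divide its run into stages $1,\dots,J$. During stage $j$, let $Z$ be the set of indices that have been cached at some moment of this stage, including its start. The stage ends as soon as $R_j\subseteq Z$, and the next one starts immediately.

During stage $j$, let $K$ consist of all vertices of cubes $1,\dots,j-1$ and the subsets of $R_j\cap Z$ in cube $j$. If $i$ is cached, no edge of label $i$ leaves $K$. Indeed, the earlier cubes lie in $K$ and the later cubes are disjoint from $K$. In cube $j$, such an edge adds or removes an element of $R_j\cap Z$. So every block with a cached label is either contained in $K$ or disjoint from it.

The simulated oracle answers using (A9) with only the blocks contained in $K$. Its answers depend only on the *revealed data*

$$R_1,\dots,R_{j-1},\qquad R_j\cap Z,\qquad (u_v)_{v\in K}.$$

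The simulation stops when stage $J$ ends. If the algorithm halts earlier, we keep loading components in cyclic order, without queries, until that happens.

Each membership test and each column to be revealed is selected as a function of the data already revealed. Consequently, conditional on those data:

- $R_j$ is uniform among the $r$-sets consistent with $R_j\cap Z$, and the later sets are independent and uniform.
- Given also all the sets, the unrevealed columns form a uniformly random orthonormal system orthogonal to the revealed ones.

*Agreement with the true run.* If $z$ is determined by the revealed data and $\|z\|\le2$, then

$$\mathbb E\sum_{v\notin K}\langle u_v,z\rangle^2\le\frac{4|V|}{d-|V|}.$$

Apply this to the minimizer $z$ in each simulated query. If the algorithm halts before stage $J$ ends, apply it also to the projection $\tilde w$ of its output onto the ball of radius 2. By Markov's inequality and (A8), with probability at least $15/16$ all these points satisfy

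$$\sum_{v\notin K}\langle u_v,z\rangle^2\le\zeta, \tag{A11}$$

where $K$ is taken at the time the point is produced.

On this event, each omitted term $(q_\beta(z)-\zeta)_+$ vanishes at the simulated minimizer. The omitted terms are nonnegative, so the same point minimizes the full expression in (A9). The true and simulated values and gradients agree. By induction, the two runs coincide for the duration of the simulation.

*Length of the stages.* Call a stage of the simulation *slow* if it takes more than $k/2$ misses. During its first $\lfloor k/2\rfloor$ misses, $|Z|$ is at most $n':=n-k+\lfloor k/2\rfloor\le n-k/2$.

At the start of stage $j$, the set $R_j$ is uniform and independent of the past. For any adaptive order of testing distinct indices, the membership answers have the law of sampling without replacement. The conditional probability that the stage is not slow is therefore at most

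$$\binom{n'}r\Big/\binom nr\le\Big(1-\frac k{2n}\Big)^r\le e^{-1/2}<\frac23 .$$

The number of slow stages thus stochastically dominates a $\mathrm{Binomial}(J,1/3)$ variable. By Hoeffding's inequality, it is at least $J/6$ with probability at least $1-e^{-J/18}\ge7/8$. In that case the $J$ stages take more than $kJ/12$ misses, so the algorithm halts before stage $J$ ends.

*The error.* Both events hold with probability at least $13/16$. When they do, no vertex above level $Jr$ belongs to $K$ at the time of the output. Since $\|w^*\|\le2$, projecting the output onto the ball does not increase its error. Lemma 5, (A8), (A10) and (A11) give

$$\|\hat w-w^*\|\ge\|\tilde w-w^*\|\ge\tau-\sqrt\zeta-\sqrt{2\kappa|V|\zeta}\ge\frac\tau2 .$$

Hence $\|\hat w-w^*\|^2\ge\sqrt\epsilon/16>4\epsilon\ge\epsilon\|w^*\|^2$. Averaging over the algorithm's coins completes the proof. ∎

### A.7 Proof of Theorem 7

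Use the distribution of Lemma 6 with $Q'=16Q$. Truncate the algorithm, with an arbitrary output, just before it would exceed $Q'$ queries or $kJ/12$ misses. The truncated algorithm succeeds with probability at most $3/16$.

The original algorithm succeeds with probability at least $1/2$. By Markov's inequality, it exceeds $Q'$ queries with probability at most $1/16$. It must therefore exceed $kJ/12$ misses with probability at least $1/4$. On some instance, its expected number of misses is at least

$$\frac{kJ}{48}\ge\frac{k\ln(1/\epsilon)}{432\,\theta}=\Omega\Big(\frac{k^{3/2}\sqrt\kappa}n\log\frac1\epsilon\Big).\qquad∎$$

### A.8 Proof of Corollaries 1, 2 and 3

*Corollary 1.* The hypotheses imply (3). They also give $k\le k^{3/2}\sqrt\kappa/n=\delta^{3/2}\sqrt{n\kappa}$ and $\log((1+\kappa)/\epsilon)=O(\log(1/\epsilon))$. Theorem 4 at accuracy $\epsilon/2$, with Markov's inequality, gives both upper bounds. Theorem 7 gives the lower bound on misses. Any algorithm can be run with a cache of size one and at most one miss per query. Theorem 7 with $k=n-1$ therefore gives the lower bound on queries.

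*Corollary 2.* Set the pinned components to zero. Then $(n/p)F$ is an instance of (1) with $p$ components, cache size $p-k$ and condition number $p\kappa/n$. Every such instance arises in this way. Theorem 7 gives $\Omega\big(k^{3/2}\sqrt{\kappa/(np)}\log(1/\epsilon)\big)$ misses, which is the stated bound.

*Corollary 3.* Put $k=n-b$. A cache of size $b$ simulates one round with at most $\min(b,k)\le2bk/n$ misses. Dividing the bound of Theorem 7 by this quantity gives the lower bound.

For $b\ge n/2$, initialization takes two rounds and each rotation takes one, so (A6) gives the upper bound. For $b<n/2$, generate the index sequence of the algorithm in Theorem 4 in advance and cut it into groups of $b$ queries. This uses $O(\sqrt{n\kappa}\log(1/\epsilon)/b)$ rounds in expectation, and $n\le2(n-b)$. ∎
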